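# Two critical learning rates for the ghost mechanism in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks can delay a response by passing slowly through the ghost of a saddle-node bifurcation. For a model with one state variable and one parameter, Dinc et al. derived a learning rate $\alpha^*\propto T^{-5}$, where $T$ is the delay, and asserted that every larger rate drives training into a no-learning zone. We correct this law and extend it to smooth systems with any number of state variables and parameters, to finite output confidence, and to ghosts of every even order $m$. There are two exact thresholds, $\alpha^*<\alpha^{**}$, both proportional to $T^{-3-2/(m-1)}$. Collapse becomes possible at the first and, for balanced readouts, almost sure at the second. Between them it coexists with an attracting learning cycle of period three. For generic ghosts with a hard readout, we also follow training from initializations that do not depend on $T$, through a plateau of order $T^5$ epochs. Finally, we realize every order $m$ in a rank-one tanh network with $m+1$ neurons.

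## I. Introduction

Training a recurrent neural network (RNN) on a working memory task often produces a long plateau, a sudden drop in the loss, and then oscillations that can destroy the solution. Such events have long been linked to bifurcations of the network dynamics [1–3]. Dinc et al. [4] gave this link an analytical form. They trained the scalar system $\dot\kappa=r+\kappa^2$ to switch on its output after a delay $T$, and obtained the critical learning rate
$$\alpha^*=\frac{3\pi^4}{32}T^{-5}.$$
At this rate, one gradient step from the optimum reaches the edge of a region where the loss is flat. Kurtkaya et al. [5] extended the calculation to unequal delay and response windows, and to a scalar model of a limit cycle.

Two difficulties remain. First, a calculation of one step shows that collapse can happen, but not that a training trajectory ever visits the points from which it does. Second, the passage from the scalar model to a network is argued heuristically in Ref. [4], whose authors do not expect their formula to carry over to RNNs.

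Several lines of work bear on these difficulties. In dynamical systems theory, passage times are known for ordinary and degenerate saddle-nodes [6,7], and ghosts have been classified in higher dimensions [8]. Closest to our setting, Hazelden and Shea-Brown [9] approximate the parameter-to-state Jacobian near a bifurcation by a low-rank operator, assuming bounded residual sensitivities. This describes the local geometry of learning, whereas a threshold requires control of the iterates. In optimization, large gradient steps on polynomial losses have been studied as interval maps [10,11], and oscillating gradient descent is known to drift toward flatter minima [12,13].

In this work, we determine the outcome of training near a ghost. Section II classifies the learning dynamics of the scalar model (Theorem 1) and proves that the same thresholds govern general systems (Theorem 2). Section III treats initializations at a fixed distance from the bifurcation (Theorem 3). Section IV realizes all the exponents in RNNs, and Section V discusses the scope of the results. The technical estimates are proved in the appendices.

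## II. Critical learning rates of the ghost mechanism

**A note on notation:** Vectors and matrices are bold, $\nabla$ acts on the parameters, and $k$ counts epochs. The letter $C$ denotes positive constants independent of $T$. We write $X\asymp Y$ if $Y/C\le X\le CY$.

### A. Ghosts of arbitrary order in high-dimensional dynamics

We consider a smooth system with a fixed initial state,
$$\dot{\mathbf x}=\mathbf f(\mathbf x,\boldsymbol\theta),\qquad \mathbf x\in\mathbb R^N,\quad\boldsymbol\theta\in\mathbb R^P,$$
and place the bifurcation at $\boldsymbol\theta=\mathbf 0$.

**Assumption (Transverse stability).** There is a point $\mathbf x_-$ with $\mathbf f(\mathbf x_-,\mathbf 0)=\mathbf 0$. Its Jacobian has an algebraically simple zero eigenvalue, and all other eigenvalues have negative real part.

We use the reduction theorem, which straightens the center manifold and the strong stable foliation [14, Chap. 5], for the system extended by $\dot{\boldsymbol\theta}=\mathbf 0$. For any prescribed finite smoothness, it gives parameter-dependent coordinates $(\kappa,\mathbf y)$ near $\mathbf x_-$ in which
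$$\dot\kappa=G(\kappa,\boldsymbol\theta),\qquad \dot{\mathbf y}=\mathbf M(\kappa,\mathbf y,\boldsymbol\theta)\,\mathbf y,\tag{1}$$
and the eigenvalues of $\mathbf M$ at the origin have negative real part.

**Definition (Ghost of order $m$).** Let $m\ge2$ be even. The system has a ghost of order $m$ if, after rescaling $\kappa$,
$$G(\kappa,\mathbf 0)=\kappa^m+O(\kappa^{m+1}),\qquad \mathbf g:=\nabla G(0,\mathbf 0)\neq\mathbf 0 .$$

Differentiating Eq. (1) gives $\mathbf g=(\partial_{\boldsymbol\theta}\mathbf f)^T\mathbf w$, where $\mathbf w=\partial_{\mathbf x}\kappa$ is a left null vector of the Jacobian. The generic case is $m=2$.

**Assumption (Passage).** At $\boldsymbol\theta=\mathbf 0$, the trajectory from the initial state converges to $\mathbf x_-$. The outgoing orbit $\{\kappa>0,\ \mathbf y=\mathbf 0\}$ converges to a hyperbolic sink $\mathbf x_+$.

The incoming trajectory eventually has either $\kappa<0$ (*full passage*) or $\kappa=0$ (*half passage*). The latter includes the convention of Ref. [4], where the state starts at the ghost. We set
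$$\nu=1-\frac1m,\qquad p=1+\nu,\qquad Z=\int_{z_-}^\infty\frac{dz}{1+z^m},$$
with $z_-=-\infty$ for full passage and $z_-=0$ for half passage. Thus $Z=\pi/[m\sin(\pi/m)]$ for half passage, and twice this value for full passage.

### B. The delayed-activation task and its canonical learning map

The target output is $0$ until time $T$ and $1$ afterwards. All parameters are trained by gradient descent:
$$\mathcal L=\int_0^T\hat o(t)^2dt+\int_T^{2T}(1-\hat o(t))^2dt,\qquad \boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\alpha\nabla\mathcal L(\boldsymbol\theta_k).$$
We allow two kinds of readout, built from a smooth function $h(\mathbf x,\boldsymbol\theta)$. The conditions below are imposed at $\boldsymbol\theta=\mathbf 0$.

- A *soft* readout is $\hat o=h$. Its levels $o_\pm=h(\mathbf x_\pm)$ satisfy $0\le o_-<o_+\le1$, and $h\le o_+$ on the outgoing orbit. This covers sigmoids of finite confidence.
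- A *hard* readout is $\hat o=\Theta(h)$, where $\Theta$ is the Heaviside function. Here $h<0$ on the incoming trajectory and at $\mathbf x_-$, and $h(\mathbf x_+)>0$. The outgoing orbit meets $\{h=0\}$ once, transversally. We put $o_-=0$ and $o_+=1$, and use either one-sided gradient at a kink of $\mathcal L$.

The costs per unit time of responding early and late are
$$A=o_+^2-o_-^2,\qquad B=(1-o_-)^2-(1-o_+)^2 .$$
We call the readout *balanced* if $A=B$, that is, if $o_-+o_+=1$. Every hard readout is balanced. The normalized scale parameter and learning rates are
$$u=\frac{\mathbf g^T\boldsymbol\theta}{r^*},\qquad a=\frac{\alpha\,\nu AT\|\mathbf g\|^2}{(r^*)^2},\qquad \tilde a=\frac BAa,\qquad\text{where } r^*=\Big(\frac ZT\Big)^{1/\nu}.\tag{2}$$

Consider first the canonical model $\dot\kappa=r+\kappa^m$ with $\kappa(0)=0$, whose output switches from $0$ to $1$ at the blow-up time $Zr^{-\nu}=Tu^{-\nu}$. Its loss is $T\min(|u^{-\nu}-1|,1)$ for $u>0$, and $T$ otherwise. The point of no return is therefore $u_c=2^{-1/\nu}$. One epoch is exactly the following map, with $\tilde a=a$:
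$$F(u)=\begin{cases}u,&u<u_c,\\ U(u):=u+\tilde a\,u^{-p},&u_c<u<1,\\ D(u):=u-a\,u^{-p},&u>1.\end{cases}\tag{3}$$
An orbit *collapses* if it enters $u<u_c$. We disregard the countably many orbits that hit $u_c$ or $1$.

### C. Separating possible collapse from almost sure collapse

Let $a^*=1-u_c$, and let $a^{**}$ be the unique positive root of
$$(1+a)^{-p}+\big[1+a-a(1+a)^{-p}\big]^{-p}=1 .\tag{4}$$
Equation (4) says that $D^2(1+a)=1$. Appendix A shows that $a^*<a^{**}$.

**Theorem 1.** *For every even $m\ge2$, the orbits of $F$ starting above $u_c$ behave as follows.*

*(i) If $a\le a^*$, none collapses. If $a>a^*$, an interval of initial values collapses.*

*(ii) If $\tilde a=a$ and $a^*<a<a^{**}$, there is an attracting cycle of period three. Almost every orbit either converges to it or collapses.*

*(iii) If $\tilde a=a\ge a^{**}$, almost every orbit collapses. The same holds whenever $a>a^*$ and $\tilde a\ge2/p$.*

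For $m=2$, we have $a^*=3/4$ and $a^{**}\approx0.7718$. Part (ii) therefore disproves the assertion of Ref. [4] that every rate above $\alpha^*$ leads to collapse. Part (iii) gives the rate from which that assertion holds almost surely.

*Proof.* Since $U(u)>u$, and $D$ is increasing with $D(1)=1-a$, part (i) follows.

For the other parts, $p\tilde a>1$ (see Lemma 1 below), so $U$ decreases on $I=(u_c,1)$ and maps it above $1$. Every orbit starting above $1$ eventually falls below $1$. For $u\in I$, let $j(u)$ be the least $j$ with $D^jU(u)\le1$, and define the return map
$$R(u)=D^{j(u)}U(u).$$
The function $j$ is bounded and nonincreasing. Its jumps, which we call cut points, divide $I$ into finitely many branches. On each branch $R$ is decreasing and $\log|R'|$ is Lipschitz. At a cut point, the left limit of $R$ is $1-a$ and the right limit is $1$. Appendix A proves the following estimates.

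**Lemma 1.** *Let $\tilde a=a>a^*$. Then $pa>1$ and $j\ge2$. The set $\{j=2\}$ is empty if $a\ge a^{**}$. Otherwise it is an interval $[\xi,1)$ with $\xi>u_c$, on which $|R'|\le0.975$. If $u,R(u),\dots,R^{k-1}(u)$ lie in $I'=\{j\ge3\}$, then $|(R^k)'(u)|\ge0.12\,(16/15)^k$.*

When $\tilde a\ge2/p$, we instead take $I'=I$. Then $|U'|\ge1$, and $D'$ is bounded away from $1$ on the relevant bounded range. In both cases, derivatives grow exponentially along orbits in $I'$.

We claim that the set $S$ of points whose $R$-orbits stay in $I'$ has measure zero. We use the classical combination of bounded distortion and density points [15]. Take an interval $J_0\subset I'$. Suppose that $J_k\subset J_0$ is an interval that $R^k$ maps diffeomorphically into $I'$, and divide its image at the cut points.

Every piece except the rightmost is mapped by $R$ onto an interval with left endpoint $1-a$ and length at most $a$. A fraction at least $(a-a^*)/a$ of that interval lies below $u_c$. We call the preimage of such a piece in $J_k$ *finished*. In the rightmost piece, the points that $R$ sends into $I'$ form an interval, whose preimage we call $J_{k+1}$. The remaining points of $J_k$ are not in $S$.

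Expansion gives $|J_k|\to0$. It also shows that the successive images of a finished interval have uniformly bounded total length. Since $\log|R'|$ is Lipschitz on branches, $R^{k+1}$ has uniformly bounded distortion on an interval finished at stage $k$. A fixed fraction of every finished interval therefore collapses. Hence $|J_0\setminus S|\ge|J_0|/C$ for every $J_0$, and the Lebesgue density theorem gives $|S|=0$.

In part (iii), $I'=I$, so almost every orbit collapses. In part (ii), almost every orbit collapses or enters $(\xi,1)$. There $R=D^2U$ is a decreasing contraction with $R(\xi)=1$, so it maps $(\xi,1)$ into itself. Its attracting fixed point is a cycle of period three for $F$. Finally, $D$ is a diffeomorphism, so these statements pull back to initial values above $1$. ∎

### D. Transferring both thresholds to general systems

The exact gradient of a general system has the canonical form, both in direction and in magnitude. Appendix B proves this in the following form.

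**Lemma 2.** *Let $T\to\infty$ along any sequence with $T\|\boldsymbol\theta\|\to0$ and $u\to u_\infty\in\mathbb R$. Put $\Lambda=T/r^*$.*

*(a) If $u_\infty>0$, then*
$$\nabla\mathcal L=\Lambda\big(\nu\,\chi\,u_\infty^{-p}\,\mathbf g+o(1)\big)$$
*for a bounded scalar $\chi$. We have $\chi\to A$ if $u_\infty>1$, $\chi\to-B$ if $u_c<u_\infty<1$, and $\limsup\chi\le A$ if $u_\infty=1$. If $u_\infty>u_c$, then $\hat o(2T)\to o_+$.*

*(b) If $u_\infty<u_c$, then $\hat o\to o_-$ uniformly on $[T,2T]$, and $\|\nabla\mathcal L\|=O(T^2)$. For a hard readout the gradient is eventually zero.*

By Eq. (2), the values $a^*$ and $a^{**}$ correspond to the learning rates
$$\boxed{\ \alpha^*=\frac{(1-2^{-1/\nu})\,Z^{2/\nu}}{\nu A\|\mathbf g\|^2}\;T^{-3-\frac2{m-1}},\qquad \alpha^{**}=\frac{a^{**}}{a^*}\,\alpha^*.\ }\tag{5}$$
For $m=2$, half passage and $A=\|\mathbf g\|=1$, this gives $\alpha^*=3\pi^4T^{-5}/32$ and $\alpha^{**}\approx1.029\,\alpha^*$.

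We call a network *silent* if $\hat o<(o_-+o_+)/2$ throughout $[T,2T]$.

**Theorem 2.** *Consider any system with a ghost of order $m$ that satisfies the two assumptions, with a soft or hard readout. Fix $a$, or equivalently $\alpha/\alpha^*$. Let $\boldsymbol\theta_0=r^*\boldsymbol\zeta$, where $\boldsymbol\zeta$ has a fixed density that is positive exactly on $\{\mathbf g^T\boldsymbol\zeta>u_c\}$. Let $k_T\to\infty$ with $k_T=o(T^{1/(m-1)})$, and let $\Pi_T$ be the probability that the network is silent at epoch $k_T$. As $T\to\infty$:*

*(i) If $\alpha<\alpha^*$, then $\Pi_T\to0$. If $\alpha>\alpha^*$, then $\liminf\Pi_T>0$.*

*(ii) If the readout is balanced and $\alpha^*<\alpha<\alpha^{**}$, then $\Pi_T$ converges to the probability that the $F$-orbit of $\mathbf g^T\boldsymbol\zeta$ collapses. This probability lies strictly between $0$ and $1$.*

*(iii) If the readout is balanced and $\alpha\ge\alpha^{**}$, then $\Pi_T\to1$. For any readout, the same holds if $a>a^*$ and $a\ge2A/(pB)$.*

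*For a hard readout, collapse is permanent, and (iii) holds for every $k_T\to\infty$.*

*Proof.* Since $r^*T\asymp T^{-1/(m-1)}$, we can choose a radius $\ell_T=o(1/T)$ with $k_Tr^*=o(\ell_T)$. Lemma 2 holds along every admissible sequence, so its estimates are uniform for $\|\boldsymbol\theta\|\le\ell_T$ and $u$ in compact sets. Each step then has length $O(r^*)$. Hence the parameters stay in this ball for $k_T$ epochs, provided that $u$ stays bounded.

Writing $u'$ for the value after one step, Lemma 2 gives:

- $u'=F(u)+o(1)$ on compact sets that avoid $u_c$ and $1$;
- $u'\ge D(u)-o(1)$ near $u=1$;
- $u'=u+O(T^{-1/(m-1)})$ on compact subsets of $(-\infty,u_c)$.

Fix $\boldsymbol\zeta$, and first let $a<a^*$. Choose $u_-$ with $u_c<u_-<\min(1-a,\mathbf g^T\boldsymbol\zeta)$, and choose $\eta>0$ with $D(1-\eta)>u_-$. For large $T$, points in $[u_-,1-\eta]$ move up, and points above $1-\eta$ stay above $u_-$. Steps from $[u_-,2]$ are bounded, and points above $2$ move down. Thus a sufficiently large interval $[u_-,u_+]$ contains all iterates up to $k_T$. By Lemma 2(a), none of them is silent.

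Now let $a>a^*$. For almost every $\boldsymbol\zeta$, training shadows the $F$-orbit for any fixed number of epochs. If that orbit collapses, training also passes below $u_c$. It then moves by only $o(1)$ before epoch $k_T$, and the network is silent by Lemma 2(b). With a hard readout it does not move at all.

If the orbit converges to the attracting cycle, choose small intervals around the three points of the cycle, each mapped into the interior of the next. This property survives an $o(1)$ perturbation, so training stays in these intervals and the network is not silent. Theorem 1 and dominated convergence complete the proof. ∎

If the response window has length $\varrho T$ for a fixed $\varrho>0$, then $u_c$ becomes $(1+\varrho)^{-1/\nu}$. With $a^*=1-u_c$, part (i) and the second assertion of part (iii) hold in both theorems with the same proofs, since they do not use Lemma 1.

## III. Abrupt learning from a fixed initialization

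Theorem 2 starts training close to the bifurcation. We now remove this restriction for a generic ghost. Throughout this section, $m=2$, the passage is full, and the readout is hard. Thus $r^*=\pi^2/T^2$ and $\alpha=2\pi^4aT^{-5}/\|\mathbf g\|^2$.

### A. An exact scale parameter

**Lemma 3.** *Near $\boldsymbol\theta=\mathbf 0$ there is a $C^4$ function $\rho$ with $\rho(\mathbf 0)=0$ and $\nabla\rho(\mathbf 0)=\mathbf g$ such that the output never switches if $\rho\le0$. If $\rho>0$, it switches once, at the time*
$$t^*=\pi\rho^{-1/2}+\psi(\boldsymbol\theta),$$
*where $\psi$ and its first two derivatives are bounded.*

The proof is in Appendix C. The bifurcation surface is $\Sigma=\{\rho=0\}$. Let $\Phi$ be the projection onto $\Sigma$ along the flow lines of $\nabla\rho$, so that $(\rho,\Phi)$ are local coordinates. In this section we put
$$u=\frac{\rho}{r^*},\qquad Q=\|\nabla\rho\|^2,\qquad a(\boldsymbol\theta)=\frac{aQ(\boldsymbol\theta)}{\|\mathbf g\|^2},\qquad \gamma=\frac{\pi\alpha}{2\rho^{3/2}}=\frac{ar^*}{\|\mathbf g\|^2}u^{-3/2}.$$
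The loss is $\min(|t^*-T|,T)$. While $t^*<2T$, one epoch is therefore
$$\boldsymbol\theta'=\boldsymbol\theta+\chi\,(-\gamma\nabla\rho+\alpha\nabla\psi),\qquad\chi=\operatorname{sgn}(T-t^*).\tag{6}$$

### B. The plateau and its outcome

**Theorem 3.** *For each $a>0$ there is a ball $V$ around $\mathbf 0$, independent of $T$, such that the following hold as $T\to\infty$ for initializations in $V_+=V\cap\{\rho>0\}$.*

*(i) For each fixed $\boldsymbol\theta_0$, the response is premature during an initial plateau of $\asymp T^5$ epochs. For each $\eta>0$, the loss exceeds $(1-\eta)T$ in all but a bounded number of these epochs.*

*(ii) If $\alpha>\alpha^{**}$ and $\boldsymbol\theta_0$ has any fixed density on $V_+$, the probability of permanent collapse tends to one.*

*(iii) If $\alpha<\alpha^*$, then for each fixed $\boldsymbol\theta_0$ there is no collapse for at least $T^4/C$ epochs after the plateau. During this time $\gamma\asymp T^{-2}$ and*
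$$\Phi(\boldsymbol\theta_{k+1})-\Phi(\boldsymbol\theta_k)=-\frac{\gamma_k^2}{4}\nabla_\Sigma Q+O(T^{-5}).\tag{7}$$
*If $\mathbf 0$ is a nondegenerate local minimum of $Q$ on $\Sigma$, or if $P=1$, collapse never occurs.*

*Proof.* Fix a small closed ball $W$ around $\mathbf 0$ on which Lemma 3 holds and $Q\asymp1$. In part (ii) we require $\min_Wa(\boldsymbol\theta)>a^{**}$, and in part (iii) we require $\max_Wa(\boldsymbol\theta)<3/4$. Let $K\ge4$ be a large constant, and let $k_1$ be the first epoch with $u\le K$.

*(i)* Before $k_1$, the update is $\Gamma(\boldsymbol\theta)=\boldsymbol\theta+\alpha\nabla t^*$. Since $\gamma/\rho=O(u^{-5/2})$, Eq. (6) gives
$$\rho-\rho'=\gamma Q\,(1+O(\rho)),\qquad d:=\frac{\rho-\rho'}{\rho}=O(u^{-5/2}),\qquad d\le\tfrac12 .$$
Each step has length $\asymp\rho-\rho'$, so the total path length is $O(\rho_0)$. For small $V$, the path stays in $\frac12W$. Each step lowers $\rho^{5/2}$ by an amount $\asymp\alpha$, whence $k_1\asymp\rho_0^{5/2}T^5$. Moreover, $u_{k_1}\in[K/2,K]$.

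On bounded ranges of $u$, each premature step lowers $u$ by an amount bounded away from zero. Together with $\mathcal L/T=1-u^{-1/2}+O(1/T)$, this proves (i).

*(ii)* We must show that the plateau cannot concentrate the initial distribution onto the exceptional null set of Theorem 1. Up to an arbitrarily small error in total variation, we may assume that the initial density is bounded and that $\rho_0$ is bounded away from zero.

For $u>K/2$, the Jacobian of $\Gamma$ is the symmetric matrix
$$\mathbf I+\frac{3\gamma}{2\rho}\nabla\rho\,\nabla\rho^T+O(\gamma),$$
which is positive definite for large $T$. Two points of $\frac12W\cap\{u>K\}$ with the same image are within distance $Cr^*K^{-3/2}$. For large $K$, the segment joining them lies in $\{u>K/2\}$, so positive definiteness forces them to coincide. Thus $\Gamma$ is injective on this set.

The logarithm of its Jacobian determinant is
$$\tfrac32\log(\rho/\rho')+O(d^2+\gamma).$$
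The errors have a bounded sum over the plateau, because $\sum\gamma=O(\rho_0)$ and $d^2\le C\int_{u'}^uv^{-7/2}dv$. On the set $\{k_1=k\}$, the map $\Gamma^k$ is therefore injective, with determinant at least $(\rho_0/\rho_k)^{3/2}/C\ge T^3/C$.

A Borel set $E$ of coordinates $(u,\Phi)\in[K/2,K]\times\Sigma$ corresponds to a parameter set of volume at most $CT^{-2}|E|$. The probability that $k_1=k$ and training lands in $E$ is thus at most $CT^{-5}|E|$. Summing over $k\le CT^5$ shows that the landing point $(u,\Phi)$ has a density bounded uniformly in $T$.

For almost every landing point, Theorem 1(iii) shows that the $F$-orbit of $u$, with rate $a(\Phi)$, collapses in finitely many steps and avoids the discontinuities. By Eq. (6), training from that point also collapses for all large $T$. The bound on the density and dominated convergence give (ii).

*(iii)* The invariant interval argument from Theorem 2 keeps $u$ in a compact subset of $(1/4,\infty)$ after epoch $k_1$, as long as $\boldsymbol\theta\in W$. In particular, $\gamma\asymp T^{-2}$.

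We now compare one step with the gradient flow, following the projection method of Ref. [12]. Flowing along $\nabla\rho$ for time $-\chi\gamma$ leaves $\Phi$ unchanged and leads to the point
$$\boldsymbol\theta-\chi\gamma\nabla\rho+\tfrac14\gamma^2\nabla Q+O(\gamma^3).$$
By Eq. (6), $\boldsymbol\theta'$ differs from this point by $-\frac14\gamma^2\nabla Q+O(T^{-5})$. On $\Sigma$, the derivative of $\Phi$ is the orthogonal projection onto the tangent space, and the iterates lie within $O(T^{-2})$ of $\Sigma$. This proves Eq. (7). Leaving $W$ consequently takes at least $T^4/C$ epochs.

If $P=1$, then $\Sigma$ is a point and training never leaves $W$. If $\mathbf 0$ is a nondegenerate local minimum, surround it in $\Sigma\cap\frac12W$ by a shell $\{\eta\le Q-Q(\mathbf 0)\le2\eta\}$ without critical points. Shrink $V$ so that the plateau ends in the region enclosed by this shell. For large $T$, Eq. (7) strictly decreases $Q\circ\Phi$ in the shell, and the steps are too short to jump across it. Hence training remains in $W$ forever. ∎

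## IV. Ghosts of every order in rank-one RNNs

We now turn to the architecture of Ref. [4], with unit time constant:
$$\dot{\mathbf x}=-\mathbf x+\tanh(\mathbf W\mathbf x+\mathbf b).$$
The matrix $\partial_{\mathbf b}\mathbf f$ is diagonal and invertible. Hence $\mathbf g\ne\mathbf 0$ whenever the biases are trained.

**Proposition.** *For every even $m\ge2$, there is a rank-one network with $m+1$ neurons that has a ghost of order $m$ and satisfies both assumptions. It admits a balanced sigmoid readout of every finite confidence, as well as a hard readout. Theorem 2 applies whether the biases are trained together with the rank-one factors or with the full matrix $\mathbf W$.*

*Proof.* Take $\mathbf W=\mathbf l\,\mathbf n^T$, with $l_0=0$, $b_0=1$, and $l_i=1$, $b_i=i$ for $1\le i\le m$. As usual for low-rank networks [4,16], the latent variable $v=\mathbf n^T\mathbf x$ obeys a closed equation,
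$$\dot v=\phi(v)=-v+\sum_{i=0}^mn_i\tanh(l_iv+b_i).$$
Put $z=\tanh v$, $z_i=\tanh i$ and $H(z)=\prod_{i=1}^m(1+z_iz)$. The functions $\tanh(v+i)=(z+z_i)/(1+z_iz)$ have distinct poles in $z$. Together with the constant neuron, they span all ratios $q(z)/H(z)$ with $\deg q\le m$.

Let $q_0$ be the Taylor polynomial of degree $m$ of $H(z)\operatorname{artanh}z$. We can choose $\mathbf n$ so that
$$\phi=\phi_0+\beta\frac{z^m}{H(z)},\qquad \phi_0=-v+\frac{q_0(z)}{H(z)}=O(v^{m+1}).$$
By Sard's theorem, we may take $\beta>0$ to be a regular value of $-\phi_0H/z^m$ on $v>0$. Then all positive zeros of $\phi$ are simple. Since $\phi=\beta v^m+O(v^{m+1})$ and $\phi\to-\infty$ as $v\to\infty$, there is a first positive zero $v_+$, and $\phi'(v_+)<0$.

At a fixed point of the network, the eigenvalues are $\phi'(v)$ and $-1$, the latter with multiplicity $m$. Thus $v_+$ gives a hyperbolic sink. At $v=0$, the variable $v$ is a coordinate on the center manifold, so the ghost has order $m$. Any initial state with $v$ slightly negative satisfies the passage assumption.

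Finally, let $\sigma$ be the logistic sigmoid. The readout $\sigma(c(v-v_+/2))$ is balanced for every $c>0$ and increases along the outgoing orbit. The readout $\Theta(v-v_+/2)$ is hard. ∎

The critical rate of this architecture can therefore scale as $T^{-5},T^{-11/3},T^{-17/5},\dots$, with exponents approaching $-3$.

No scalar model with an additive parameter can pass this limit. Consider $\dot\kappa=r+\phi(\kappa)$ with $\kappa(0)=0$ and a hard threshold at $\kappa=L$. The smooth function $\phi$ may even depend on $T$. Wherever the switching time $t^*$ is finite, the Cauchy–Schwarz inequality gives
$$-\frac{dt^*}{dr}=\int_0^L\frac{d\kappa}{(r+\phi)^2}\ge\frac{(t^*)^2}{L},\qquad\text{so}\qquad\frac{d}{dr}\frac1{t^*}\ge\frac1L .$$
One gradient step from a premature response thus lowers $1/t^*$ by at least $\alpha(t^*)^2/L^2$, or makes it zero. If $\alpha>L^2/(2T^3)$, every response that is only slightly premature collapses in one step.

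## V. Discussion

### A. Why are there two thresholds?

Collapse is triggered when training lands just above the optimum and the next step overshoots the point of no return. Above $\alpha^*$ such landing points exist, but training can avoid them indefinitely. One step up and two steps down form a contraction, which returns the parameter just below the optimum. At $\alpha^{**}$ this cycle hits the kink of the loss and disappears. The remaining return map is expanding, and almost every trajectory then reaches a fatal landing point.

### B. What does the architecture contribute?

To leading order, a network with a given readout enters Eq. (5) only through the order of its ghost, the type of passage, and $\|\mathbf g\|$. Changes in the shape of the ghost do not alter these thresholds. In the setting of Theorem 3 they occur on the slower scale of Eq. (7), where they lower $Q$ and so raise the local critical rate.

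Finite confidence does not alter the exponent either. It may allow recovery, as proposed in Ref. [4], but Lemma 2(b) shows that a collapsed network needs at least of order $T^{1/(m-1)}$ epochs to escape.

### C. Outlook

Theorem 1 is exact at every $T$, while Theorems 2 and 3 concern long delays and a neighborhood of the bifurcation. For unbalanced readouts, we have located the onset of collapse exactly, but the onset of almost sure collapse only up to a constant factor. Ghosts with $m>2$ are nongeneric, and we have not shown that training from a random initialization finds them. Whether it can be steered toward them, and so use their larger learning rates, remains open.

## Appendix A: Estimates for the return map

We prove Lemma 1. Let $\tilde a=a$, and recall that $3/2\le p<2$.

### 1. A scale-free recursion

Put $s=s(u)=pau^{-p-1}$, so that $U'(u)=1-s$. Induction gives
$$D^iU(u)=u\Big(1+\frac{se_i}{p}\Big),\qquad e_0=1,\quad e_{i+1}=e_i-\Big(1+\frac{se_i}{p}\Big)^{-p}.$$
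The expression $(1+t/p)^p$ is nondecreasing in both $t$ and $p$ for $t>-p$. Hence, if $e_0,\dots,e_{i-1}$ are positive, increasing $s$ or $p$ does not decrease $e_i(s,p)$.

Bernoulli's inequality gives $e_1\ge s/(1+s)>0$, so $j\ge2$. The function $e_2$ increases strictly in $s$ from $-1$ to $1$, and its zero is $s=pa^{**}$. We need seven values, each obtained from at most three steps of the recursion:
$$e_2(1.08,2)<-0.002,\qquad e_2(\tfrac98,\tfrac32)<-0.019,$$
$$e_2(\tfrac32,\tfrac32)>0.173,\qquad e_2(\tfrac32,\tfrac74)>0.205,$$
$$e_3(\tfrac65,2)<-0.84,\qquad e_3(\tfrac32,2)<-0.49,\qquad e_3(\tfrac53,2)<-0.33 .$$
In particular, $1.08<pa^{**}<3/2$.

Write $q=1/\nu\in(1,2]$. Then $pa^*=(1+1/q)(1-2^{-q})>1$, because $2^q>1+q$. For $m=2$, we have $pa^*=9/8<pa^{**}$ by the second value. For $m\ge4$, we have $q\le4/3$ and $1-2^{-q}\le(0.3+0.7q)/2$. It follows that
$$pa^*\le\tfrac12(1+0.7q+0.3/q)<1.08<pa^{**}.$$

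### 2. The contracting branch

Since $D^2U$ is decreasing on $I$, the set $\{j=2\}$ is nonempty exactly when $D^2(1+a)<1$, that is, when $a<a^{**}$. In that case, let $u_1$ satisfy $s(u_1)=3/2$. Then $u_1^{p+1}=2pa/3$, so $u_c<2/3<u_1<1$.

With $t=\frac32e_2(\frac32,p)$, Taylor's theorem gives
$$[D^2U(u_1)]^{p+1}=\frac{2pa}3\Big(1+\frac tp\Big)^{p+1}\ge\frac{2pa}{3}\Big(1+\frac32t+\frac34t^2\Big).$$
For $m=2$, we have $pa>9/8$ and $t>0.25$. For $m\ge4$, we have $p\ge7/4$, $pa>1$ and $t>0.3$. The right-hand side exceeds $1$ in both cases. Thus $\{j=2\}=[\xi,1)$ with $\xi>u_1$, and $1<s<3/2$ on this branch.

The maximum of $t(1+t/p)^{-p-1}$ over $t>0$ is attained at $t=1$ and is at most $8/27<0.3$. Therefore, for $i=0,1$,
$$D'(D^iU(u))=1+s(1+se_i/p)^{-p-1}\le1+0.3/e_i.$$
Using $1/e_1\le1+1/s$, we obtain
$$|R'|\le(s-1)\cdot1.3\cdot(1.3+0.3/s)\le0.975 .$$

### 3. The expanding branches

Let $y_i=D^iU(u)$. Since $D'(y_i)=1+p(y_i-y_{i+1})/y_i$, $y_0>1+a$ and $y_j\le1$,
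$$\prod_{i<j}D'(y_i)\ge1+p\,\frac{y_0-y_j}{y_0}\ge1+\frac{pa}{1+a}\ge\frac85 .$$
The last step uses $pa>1$ and $p\ge3/2$. Hence $|R'(u)|\ge\frac85(s(u)-1)$.

If $j(u)\ge3$, then $y_2>1>u$. This forces $e_2>0$, and so $s(u)>1.08$. Suppose also that $v=R(u)\in I$ and $s(u)\in[s_1,s_2]$, where $e_3(s_2,2)\le-E<0$. From $v\le y_3$ and the monotonicity above,
$$s(v)=s(u)\Big(\frac uv\Big)^{p+1}\ge s_1\Big(1-\frac{s_1E}p\Big)^{-p-1}\ge s_1\Big(1-\frac{s_1E}{2}\Big)^{-3}.$$
The last inequality uses $(1-s_1E/p)^p\le(1-s_1E/2)^2<1$ and $1+1/p\ge3/2$. We obtain the following lower bounds.

| Range of $s(u)$ | $E$ | $s(v)$ | $(s(u)-1)(s(v)-1)$ |
|---|---|---|---|
| $[1.08,\,6/5]$ | 0.84 | 6.6 | 0.448 |
| $[6/5,\,3/2]$ | 0.49 | 3.4 | 0.48 |
| $[3/2,\,5/3]$ | 0.33 | 3.5 | 1.25 |

Every entry of the last column exceeds $(2/3)^2$. Read the factors $s-1$ along an orbit in $I'$ in order, and pair each factor below $2/3$ with its successor. Only the final factor can be both unpaired and below $2/3$, and it exceeds $0.08$. The product of $k$ factors is thus at least $0.12\,(2/3)^k$. Multiplying by $(8/5)^k$ proves Lemma 1. ∎

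## Appendix B: The gradient near a ghost

### 1. Transverse estimates

Choose the norm on $\mathbf y$ and a small box $|\kappa|,\|\mathbf y\|\le\delta$ so that, for some $\lambda>0$ and all small $\boldsymbol\theta$,
$$\mathbf v^T\mathbf M\mathbf v\le-\lambda\|\mathbf v\|^2\ \text{ for all }\mathbf v,\qquad|\partial_\kappa G|\le\lambda/4 .$$
We also require $G(\kappa,\mathbf 0)\ge\kappa^m/2$, and $\partial_\kappa G(\kappa,\mathbf 0)\le0$ for $\kappa\le0$.

Given $\eta\in(0,\delta)$, fix a time $t_0$ at which the trajectory for $\boldsymbol\theta=\mathbf 0$ has $|\kappa|,\|\mathbf y\|<\eta$ and after which it stays in the box. Put $\kappa_0(\boldsymbol\theta)=\kappa(t_0)$. Let $t_1$ be the first later time with $\kappa=\eta$. For small $\boldsymbol\theta$ we have $G(-\eta,\boldsymbol\theta)>0$, so the trajectory remains in the $\eta$-box on $[t_0,t_1]$.

On this interval, $\mathbf y=O(e^{-\lambda t})$. By Gronwall's inequality, the first and second parameter derivatives of $\kappa$ are $O(e^{\lambda t/4})$ and $O(e^{\lambda t/2})$, respectively. Each parameter derivative of $\mathbf y$ solves a linear equation with matrix $\mathbf M+O(\|\mathbf y\|)$, whose propagator decays at rate $\lambda$. The forcing is $O(e^{-3\lambda t/4})$ at first order and $O(e^{-\lambda t/2})$ at second order. Consequently,
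$$\mathbf y\text{ and its derivatives of order at most two in }(t,\boldsymbol\theta)\text{ are }O(e^{-\lambda t/2}).\tag{B1}$$

### 2. Proof of Lemma 2(a)

Put $\epsilon=(r^*)^{1/m}$, so that $\epsilon^{m-1}=Z/T$ and $\epsilon^{1-2m}=\Lambda/Z$. Since $\|\boldsymbol\theta\|=o(\epsilon^{m-1})$, Taylor's theorem and Young's inequality give, uniformly in the box,
$$G(\kappa,\boldsymbol\theta)=G(\kappa,\mathbf 0)+u\epsilon^m+o(\epsilon^m+\kappa^m).\tag{B2}$$
For $u_\infty>0$, it follows that $G\ge(\epsilon^m+\kappa^m)/C$ and $\epsilon^{-m}G(\epsilon z,\boldsymbol\theta)\to u_\infty+z^m$. Also, $\kappa_0/\epsilon\to z_-$.

Differentiating $t-t_0=\int_{\kappa_0}^{\kappa(t)}d\kappa/G$ gives
$$\nabla\kappa(t)=\dot\kappa(t)\,\boldsymbol\varphi(t),\qquad\nabla t_1=-\boldsymbol\varphi(t_1),\qquad\boldsymbol\varphi(t)=\frac{\nabla\kappa_0}{G(\kappa_0,\boldsymbol\theta)}+\int_{\kappa_0}^{\kappa(t)}\frac{\nabla G}{G^2}d\kappa .$$
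The first term of $\boldsymbol\varphi$ is $O(\epsilon^{-m})=o(\Lambda)$. Substituting $\kappa=\epsilon z$ and using dominated convergence, we find
$$\frac{t_1}T\to u_\infty^{-\nu},\qquad \frac{\nabla t_1}{\Lambda}\to-\nu u_\infty^{-p}\,\mathbf g,\qquad \sup_{[t_0,t_1]}\|\boldsymbol\varphi\|\le C\Lambda.\tag{B3}$$
The last bound holds for large $T$, with $C$ independent of $\eta$.

By Eqs. (B1) and (B3), the exit point $\mathbf x(t_1(\boldsymbol\theta),\boldsymbol\theta)$ converges to a point of the outgoing orbit, and its total derivative in $\boldsymbol\theta$ is bounded. That orbit converges to a hyperbolic sink. Nearby trajectories therefore follow it uniformly for all later times, and the derivatives of the flow with respect to the starting point and the parameters are uniformly bounded.

For a hard readout, there is thus a single switch, at a time $t^*$ with $t^*-t_1=O(1)$ and $\nabla t^*-\nabla t_1=O(1)$. Since $\mathcal L=\min(|t^*-T|,T)$, the claim follows from Eq. (B3), with $\chi\in\{1,-1,0\}$.

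For a soft readout, the times before $t_1$ contribute at most
$$C\int_{t_0}^{t_1}\|\nabla\kappa\|\,dt+O(T)=C\int_{\kappa_0}^{\eta}\|\boldsymbol\varphi\|\,d\kappa+O(T)\le C\eta\Lambda+O(T)$$
to the norm of the gradient. After $t_1$, the bounds on the flow give
$$\nabla\hat o(t)=-\dot{\hat o}(t)\,\nabla t_1+O(1).$$
We insert this into $\nabla\mathcal L$ and integrate the total time derivatives on each side of $T$. On $[t_0,t_1]$ we have $\hat o=o_-+O(\eta)$. Whatever the position of $t_1$ relative to $T$ and $2T$, the result is
$$\nabla\mathcal L=-\chi\nabla t_1+O(\eta\Lambda)+O(T),$$
$$\chi=\hat o(T)^2-o_-^2+(1-\hat o(2T))^2-(1-\hat o(T))^2 .$$
The constant in $O(\eta\Lambda)$ is independent of $\eta$, and $T=o(\Lambda)$. Letting $T\to\infty$ and then $\eta\to0$ proves the gradient formula.

By Eq. (B3), $\hat o(\tau T)$ tends to $o_-$ for $0<\tau<u_\infty^{-\nu}$ and to $o_+$ for $\tau>u_\infty^{-\nu}$. This gives the stated limits. If $u_\infty=1$, then $\chi=2\hat o(T)-1-o_-^2+(1-o_+)^2+o(1)$. Since $h\le o_+$ on the outgoing orbit, $\hat o(T)\le o_++o(1)$, and hence $\limsup\chi\le A$.

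### 3. Proof of Lemma 2(b)

Choose $\hat u$ with $\max(u_\infty,0)<\hat u<u_c$, and compare $\kappa$ with the faster solution of
$$\dot\kappa=G+(\hat u-u)\epsilon^m.$$
By Eq. (B2), the time this solution needs to reach $K\epsilon$, divided by $T$, converges as $T\to\infty$. Its limit tends to $\hat u^{-\nu}>2$ as $K\to\infty$. For some fixed $K$ and all large $T$, we therefore have $-\eta\le\kappa\le K\epsilon$ on $[t_0,2T]$.

Since $\eta$ is arbitrary, $\hat o\to o_-$ uniformly on $[T,2T]$. For a hard readout, $h$ stays strictly negative, so the loss is locally constant.

Finally, on this range of $\kappa$,
$$\partial_\kappa G\le C(\epsilon^{m-1}+\|\boldsymbol\theta\|)\le C/T.$$
Gronwall's inequality gives $\|\nabla\kappa\|=O(T)$. Together with Eq. (B1), this yields $\|\nabla\mathcal L\|=O(T^2)$. ∎

## Appendix C: The switching time of a generic ghost

We prove Lemma 3. The Morse lemma with parameters gives a coordinate $z$ in which $G=\mu(\boldsymbol\theta)+z^2$, with $\mu(\mathbf 0)=0$ and $\nabla\mu(\mathbf 0)=\mathbf g$. If $\mu\le0$, the trajectory is trapped in the box and the output never switches.

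For $\mu>0$, expand
$$\frac{\partial\kappa}{\partial z}=\sum_{i=0}^5c_i(\boldsymbol\theta)z^i+z^6E(z,\boldsymbol\theta),\qquad c_0(\mathbf 0)=1.$$
The time needed to cross $[-\eta,\eta]$ is the integral of this function against $1/(\mu+z^2)$. The odd powers cancel. For the even powers, polynomial division and
$$\int_{-\eta}^\eta\frac{dz}{\mu+z^2}=\frac\pi{\sqrt\mu}-\frac2{\sqrt\mu}\arctan\frac{\sqrt\mu}\eta$$
give $\pi(c_0-c_2\mu+c_4\mu^2)\mu^{-1/2}$ plus a function that is smooth through $\mu=0$. The remainder has bounded derivatives up to order two, because $z^6/(\mu+z^2)^3\le1$. We therefore define
$$\rho=\frac{\mu}{(c_0-c_2\mu+c_4\mu^2)^2}.$$

The time needed to reach $z=-\eta$ is a smooth function of $\boldsymbol\theta$. The time from $z=\eta$ to the transversal switch is a smooth function of $\boldsymbol\theta$ and of the exit value of $\mathbf y$. The first two derivatives of the exit time grow at most polynomially in that time, whereas the quantities in Eq. (B1) decay exponentially. Hence the exit value of $\mathbf y$ has bounded derivatives up to order two. All these contributions can be absorbed into $\psi$. ∎
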